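\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\LP}{\textup{LP}}
\newcommand{\IP}{\textup{IP}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ind}{ind}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title[Small primes suffice for TDI]{Small Primes Suffice for Testing Total Dual Integrality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
O'Shea and Seb\H{o} characterized TDI systems by test-sets, provided that the
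coefficient vectors form a Hilbert basis. We remove this hypothesis. A system
of $d+k$ inequalities whose coefficient vectors generate $\Z^d$ is TDI if and
only if an explicit list of linear programs have integer optima, one program
for each circuit of the matrix modulo each prime $p\le k+1$. None of these
primes can be omitted. It follows that recognizing TDI systems, and Hilbert
bases, is fixed-parameter tractable in the codimension $k$.

For polytopes and for generic systems the running time is $2^k$ times a
polynomial, and we show that the base $2$ is optimal under the Strong
Exponential Time Hypothesis. We also prove that recognizing generic TDI systems
is coNP-complete, which settles a case left open by O'Shea and Seb\H{o}.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $A$ is an integer $d\times n$ matrix with columns
$a_1,\dots,a_n$, the vector $c$ lies in $\R^n$, and
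$Q_c:=\{y\in\R^d : yA\le c\}$. For $\sigma\subseteq[n]:=\{1,\dots,n\}$ the
submatrix with columns indexed by $\sigma$ is $A_\sigma$. The cone, the lattice
and the monoid generated by the columns are $\cone(A)$, $\Z A$ and $\N A$. We
assume that $Q_c\neq\emptyset$, that $\Z A=\Z^d$, and that the
\emph{codimension} $k:=n-d$ is positive; Section~\ref{sec:computation} explains
why nothing is lost by this. For $b\in\cone(A)$ consider
$$
\LP(b):=\textup{minimize}\,\{\,c\cdot x : Ax=b,\ x\ge 0\,\},
$$
and let $\IP(b)$ be the same program over $x\in\N^n$. The system $yA\le c$ is
\emph{totally dual integral} (TDI) if $\LP(b)$ has an integer optimal solution
whenever $b\in\cone(A)\cap\Z^d$. The matrix $A$ is a \emph{Hilbert basis} if
$\N A=\cone(A)\cap\Z^d$. This is the TDI property for $c=0$, and it is
necessary for the TDI property for any $c$. A \emph{test-set} is a finite set
of integer vectors $t$ with $At=0$ and $c\cdot t>0$ such that each non-optimal
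feasible solution $x$ of each $\IP(b)$ satisfies $x-t\ge0$ for one of them.

The main theorem of O'Shea and Seb\H{o} \cite[Theorem 2.5]{os} says that,
\emph{when $A$ is a Hilbert basis}, the system is TDI exactly if there is a
test-set whose positive entries all equal $1$. The related criterion of
Applegate, Cook and McCormick \cite{acm} has the same hypothesis. These results
give no way of checking that hypothesis: for $c=0$ the empty set is a test-set,
whatever $A$ is.

Recognizing TDI systems is coNP-complete \cite{dfz}, and so is recognizing
Hilbert bases \cite{pap}. Both problems are polynomial for fixed $d$, by a
result of Cook, Lov\'asz and Schrijver \cite{cls} that rests on Lenstra's
algorithm. The case of fixed $k$ was solved by Eisenbrand, Seb\H{o} and Shmonin
\cite{ess} and by Dueck, Ho\c{s}ten and Sturmfels \cite{dhs}. They start from a
criterion of Seb\H{o} \cite{sebo} that quantifies over the whole real kernel of
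$A$, and they decide it by parametric integer programming \cite{es} or by
computing a covering radius. The degree of the resulting polynomial bounds
grows with $k$.

Section~\ref{sec:TDI} gives characterizations of the TDI property that need no
Hilbert basis hypothesis. Section~\ref{sec:generic} treats generic systems and
contains the lower bounds, and Section~\ref{sec:computation} contains the
algorithms. We now describe the results.

For a prime $p$, a \emph{$p$-circuit} is a vector $r\in\{0,\dots,p-1\}^n$ such
that $Ar\equiv0\pmod p$, the support of $r$ indexes a minimal linearly
dependent set of columns over $\F_p$, and the first non-zero entry of $r$ is
$1$. Put
$$
\B_p:=\{\,Ar/p : r \textup{ is a $p$-circuit}\,\}\subseteq\cone(A)\cap\Z^d .
$$
This set does not depend on $c$, and it has at most
$\min\{p^k,\binom n{d+1}\}$ elements. In short form, our main result reads as
follows.

\medskip
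\noindent{\bf Theorem~\ref{thm:main}.} {\em The system $yA\le c$ is TDI if and
only if $\LP(b)$ has an integer optimal solution for all $b\in\B_p$ and all
primes $p\le k+1$. This also holds if and only if there is a test-set whose
positive entries all equal $1$, and $\B_p\subseteq\N A$ for all primes
$p\le k+1$.}
\medskip

Every prime $p\le k+1$ is needed (Example~\ref{ex:primes}). The proof draws on
three earlier lines of work.

\begin{itemize}
\item[--] Schrijver and Seymour (see \cite{sch81} and \cite[Chapter 22]{sch})
showed that, if $A$ is a Hilbert basis, the TDI property can be checked on
$\{0,\frac12\}$-valued solutions. Our condition (P) below is theirs, restricted
to circuits.
\item[--] Abdi, Cornu\'ejols, Guenin and Tun\c{c}el \cite{acgt} used the
density of dyadic rationals to characterize totally dual dyadic systems by
lattice conditions on faces. We use their density argument in
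Lemma~\ref{lem:interior}.
\item[--] The lattices generated by the faces of $\cone(A)$ are a standard tool
for seminormal monoids; see Bruns, Li and R\"omer \cite{blr}, who build on work
of Hochster and Roberts and of Reid and Roberts. They observe that a positive
affine monoid is normal if its algebra is $F$-pure in \emph{every} positive
characteristic. Lemma~\ref{lem:prime} is an elementary form of part of that
theory.
\end{itemize}

The new point is that the condition at the prime $2$ bounds the remaining
obstruction. If it holds and the system is not TDI, then some face generates a
proper sublattice of index at most $k+1$, however large the subdeterminants of
$A$ are. This has the following consequence, where $N$ denotes the encoding
length of the input.

\medskip
\noindent{\bf Theorem~\ref{thm:algorithm}.} {\em The TDI property, and in
particular the Hilbert basis property, can be decided in time
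$\min\{(k+1)^k,\binom n{d+1}\}\,N^{O(1)}$. Time $2^kN^{O(1)}$ suffices if $A$
is known to be a Hilbert basis, if $Q_c$ is bounded, or if the system is
non-degenerate.}
\medskip

The exponents of $N$ are absolute constants. The algorithm uses only linear
programming and integer linear algebra, and it covers fixed dimension and fixed
codimension at once. To our knowledge, fixed-parameter tractability in $k$ was
not known.

A \emph{cell} is the set of indices of the inequalities that are tight at some
point of $Q_c$. The system is \emph{non-degenerate} if the cell $\sigma$ of
each vertex has exactly $d$ elements. It is \emph{smooth} if, moreover,
$\det A_\sigma=\pm1$ for all these cells, that is, if the cells form a
unimodular triangulation. The vector $c$ is \emph{generic} if every feasible
$\IP(b)$ has a unique optimum. O'Shea and Seb\H{o} left the recognition of
generic TDI systems open. Their Problem~3.2 asks for a polynomial test of
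smoothness, and they show that recognizing perfect graphs reduces to it. Guenin
and Tun\c{c}el \cite{gt} have since characterized non-degenerate TDI systems
geometrically. Degeneracy by itself is known to be hard to detect \cite{ckm},
but that says nothing about systems known to be generic.

\medskip
\noindent{\bf Theorem~\ref{thm:hard}.} {\em Recognizing TDI systems is
coNP-complete already for non-degenerate systems with $c$ generic and $Q_c$
bounded. For these systems there is no algorithm with running time
$(2-\varepsilon)^kN^{O(1)}$ under the Strong Exponential Time Hypothesis, and
none with running time $\varphi(d)N^{o(d)}$ under the Exponential Time
Hypothesis.}
\medskip

Under these hypotheses, then, neither the base $2$ nor the linear growth of the
exponent in $d$ can be improved in Theorem~\ref{thm:algorithm}.

\section{TDI Systems}\label{sec:TDI}

We first collect some standard facts, for which \cite{sch} is a general
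reference. Three lemmas then lead to the characterizations.

\begin{remark}\label{rem:basic}
By complementary slackness, a feasible solution of $\LP(b)$ is optimal exactly
if its support lies in a cell. If one feasible solution is supported in the
cell $\sigma$, then every optimal solution is supported in $\sigma$.

Every feasible $\IP(b)$ attains its minimum. Indeed, for $y\in Q_c$ the cost of
a solution $x$ is $y\cdot b+(c-yA)\cdot x$. Since $c-yA\ge0$, this takes only
finitely many values below any given bound as $x$ ranges over $\N^n$.
\end{remark}

Call $F\subseteq[n]$ a \emph{face} if it indexes all the columns lying on some
non-empty face of $\cone(A)$. In particular $[n]$ is a face. For a face $F$,
\begin{equation}\label{eq:face}
x\ge0 \textup{ and } Ax\in\cone(A_F)\quad\Longrightarrow\quad\supp(x)\subseteq F .
\end{equation}
A vector is \emph{interior to $F$} if it is a combination of all the columns of
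$A_F$ with strictly positive coefficients. These vectors form the relative
interior of $\cone(A_F)$, so every vector of $\cone(A)$ is interior to some
face. Let $\Lambda_F$ be the lattice of all integer points in the linear span
of $A_F$. The \emph{index} of $F$ is
$$
\ind(F):=[\Lambda_F:\Z A_F].
$$
Our standing assumption says that $\ind([n])=1$.

\begin{lemma}\label{lem:prime}
If $\B_p\subseteq\N A$, then the prime $p$ divides the index of no face.
\end{lemma}

\begin{proof}
Let $F$ be a face and let $b\in\Lambda_F$ satisfy $pb=Ax$, with $x\in\Z^n$
supported in $F$. Modulo $p$, the vector $x$ lies in the kernel of $A_F$, and
this kernel is spanned by the $p$-circuits supported in $F$. Hence
$x=\sum_j\mu_jr_j+pw$, where the $r_j$ are such circuits, the $\mu_j$ are
integers, and $w\in\Z^n$ is supported in $F$. Thus
$b=\sum_j\mu_j(Ar_j/p)+Aw$. Each $Ar_j/p$ lies in $\N A\cap\cone(A_F)$, which
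equals $\N A_F$ by \eqref{eq:face}. So $b\in\Z A_F$, and the finite group
$\Lambda_F/\Z A_F$ has no element of order $p$.
\end{proof}

The cost vector will matter only at the prime $2$, through the following
\emph{parity condition}.

\begin{itemize}
\item[(P)] {\em For every $2$-circuit $r$ there is $z\in\N^n$ with $2Az=Ar$ and
$2\,c\cdot z\le c\cdot r$.}
\end{itemize}

The vector $t=r-2z$ resembles a test vector: $At=0$, $c\cdot t\ge0$, and its
positive entries equal $1$. Condition (P) prescribes its parity and does not
ask it to improve any solution.

\begin{lemma}\label{lem:interior}
Suppose that \textup{(P)} holds. If $b\in\Z A_F$ is interior to the face $F$,
then $\LP(b)$ has an integer optimal solution.
\end{lemma}

\begin{proof}
We first extend (P) to every $x\in\N^n$ with $Ax\in2\Z^d$. The columns indexed
by the odd entries of $x$ sum to $0$ modulo $2$, so they can be partitioned
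into minimal dependent sets over $\F_2$. Thus $x=2w+\sum_jr_j$ with $w\in\N^n$
and $2$-circuits $r_j$. If $z_j$ is the vector given by (P) for $r_j$, then
$z:=w+\sum_jz_j\in\N^n$ satisfies
\begin{equation}\label{eq:half}
2Az=Ax\qquad\textup{and}\qquad 2\,c\cdot z\le c\cdot x .
\end{equation}

Now let $E$ be the affine space of real solutions of $Ax=b$ supported in $F$.
By \eqref{eq:face} the feasible region of $\LP(b)$ is the non-negative part of
$E$. Since $b\in\Z A_F$, the space $E$ contains an integer point, and its
direction space has an integer basis. So the points whose denominators are
powers of $2$ are dense in $E$. The points of $E$ that are positive on all of
$F$ form a non-empty relatively open set, whose closure is the feasible region.

Let $\gamma$ be the optimal value of $\LP(b)$ and let $\varepsilon>0$. By the
previous paragraph there are a feasible $x$ and an integer $j\ge0$ with
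$c\cdot x\le\gamma+\varepsilon$ and $2^jx\in\N^n$. Since $A(2^jx)=2^jb$, we can
apply \eqref{eq:half} $j$ times, starting from $2^jx$. This yields $z\in\N^n$
with $Az=b$ and $c\cdot z\le\gamma+\varepsilon$. Hence $\IP(b)$ is feasible,
and its minimum, which is attained by Remark~\ref{rem:basic}, equals $\gamma$.
\end{proof}

Under (P), therefore, the TDI property can fail only on a face of index greater
than $1$. The next lemma shows that a large index forces many columns. The
translation into the interior used in its proof also occurs in
\cite[Lemma 3.2]{blr}.

\begin{lemma}\label{lem:index}
Suppose that \textup{(P)} holds, and let $F$ be inclusionwise maximal among the
faces of index greater than $1$. Then $\ind(F)\le k+1$.
\end{lemma}

\begin{proof}
Since $F\ne[n]$, there is a face $G\supset F$ with $\rank A_G=\rank A_F+1$. By
maximality $\Z A_G=\Lambda_G$. The group $\Lambda_G/\Lambda_F$ is infinite
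cyclic, so there is a surjective homomorphism $h:\Lambda_G\to\Z$ with kernel
$\Lambda_F$. As $\cone(A_F)$ is a facet of $\cone(A_G)$, we can choose the sign
of $h$ so that $h(a_j)\ge1$ for all $j\in G\setminus F$.

The set $h^{-1}(1)$ is a union of exactly $\ind(F)$ cosets of $\Z A_F$. We
claim that each of them contains a column $a_j$ with $j\in G\setminus F$. Let
$h(b)=1$ and put $s:=\sum_{j\in G\setminus F}a_j$. Then $b-s/h(s)$ lies in the
linear span of $A_F$. Hence, for a large integer $\mu$, the vector
$$
b':=b+\mu\sum_{i\in F}a_i
$$
is interior to $G$. It lies in $\Lambda_G=\Z A_G$, so Lemma~\ref{lem:interior}
and \eqref{eq:face} give $b'\in\N A_G$. Because $h(b')=1$, a representation of
$b'$ in $\N A_G$ uses exactly one column $a_j$ with $j\notin F$, and uses it
once. Thus $a_j\in b+\Z A_F$, as claimed.

It follows that $|G\setminus F|\ge\ind(F)$. The kernel of $A_G$ has dimension
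at most $k$, and $\rank A_G\le|F|+1$. Therefore
$$
k\ \ge\ |G|-\rank A_G\ \ge\ |G\setminus F|-1\ \ge\ \ind(F)-1 . \qedhere
$$
\end{proof}

\begin{theorem}\label{thm:main}
Let $A\in\Z^{d\times n}$ and $c\in\R^n$, with $\Z A=\Z^d$, $Q_c\ne\emptyset$
and $k=n-d\ge1$. Each of the following conditions implies the others.
\begin{enumerate}
\item[(i)] The system $yA\le c$ is TDI.
\item[(ii)] $\LP(b)$ has an integer optimal solution for all $b\in\B_p$ and all
primes $p\le k+1$.
\item[(iii)] There is a test-set whose positive entries all equal $1$, and
$\B_p\subseteq\N A$ for all primes $p\le k+1$.
\item[(iv)] Condition \textup{(P)} holds, and $\B_p\subseteq\N A$ for all odd
primes $p\le k+1$.
\item[(v)] Condition \textup{(P)} holds, and no face $F$ has an odd index with
$3\le\ind(F)\le k+1$.
\end{enumerate}
\end{theorem}

If $A$ is a Hilbert basis, all the inclusions $\B_p\subseteq\N A$ are
automatic. In that case the equivalence of (i) and (iii) is the test-set
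criterion of \cite{os}, and the equivalence of (i) and (iv) is the criterion of
Schrijver and Seymour.

\begin{proof}
{\bf (i) $\Rightarrow$ (ii) $\Rightarrow$ (iv):} The first implication holds by
definition. For the second, note that $r/2$ is feasible for $\LP(Ar/2)$, so an
integer optimum $z$ of this program satisfies $2\,c\cdot z\le c\cdot r$.

\smallskip\noindent
{\bf (i) $\Rightarrow$ (iii):} The inclusions are clear, and we take the
test-set from \cite{os}. For each $\tau\subseteq[n]$ that lies in no cell, let
$\chi_\tau$ be its incidence vector and let $\beta_\tau$ be an integer optimum
of $\LP(A\chi_\tau)$. The vector $t_\tau:=\chi_\tau-\beta_\tau$ has positive
cost, and its positive entries equal $1$. If $x$ is a non-optimal solution of
some $\IP(b)$, then $\tau=\supp(x)$ lies in no cell and $x-t_\tau\ge0$.

\smallskip\noindent
{\bf (iii) $\Rightarrow$ (iv):} Let $r$ be a $2$-circuit. The program
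$\IP(Ar/2)$ is feasible, so it has an optimum $z$. Suppose that $2z$ is not
optimal for $\IP(Ar)$. Then $2z-t\ge0$ for some test vector $t$. The positive
entries of $t$ equal $1$, so $z-t\ge0$ too, contrary to the choice of $z$.
Hence $2z$ is optimal, and $2\,c\cdot z\le c\cdot r$.

\smallskip\noindent
{\bf (iv) $\Rightarrow$ (v):} An odd index between $3$ and $k+1$ has an odd
prime divisor $p\le k+1$. Lemma~\ref{lem:prime} excludes this.

\smallskip\noindent
{\bf (v) $\Rightarrow$ (i):} By (P) we have $\B_2\subseteq\N A$, so all indices
are odd by Lemma~\ref{lem:prime}. If some face had index greater than $1$, a
maximal such face would violate (v), by Lemma~\ref{lem:index}. Thus all indices
equal $1$. Any $b\in\cone(A)\cap\Z^d$ is interior to some face $F$ and lies in
$\Lambda_F=\Z A_F$. By Lemma~\ref{lem:interior}, $\LP(b)$ has an integer
optimum.
\end{proof}

\begin{example}\label{ex:primes}
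No prime can be dropped from (ii) or (iii), even in exchange for all the other
primes. Fix a prime $p$, let $c=0$, and let
$$
A=\begin{pmatrix}p&0&1&\cdots&p-1\\0&1&1&\cdots&1\end{pmatrix},
$$
so that $k=p-1$. The monoid $\N A$ consists of all points of $\N^2$ except the
points $(u,0)$ with $p\nmid u$. So the system is not TDI. However, if $q\ne p$
is prime, $b\in\Z^2$ and $qb\in\N A$, then $b\in\N A$. Hence
$\B_q\subseteq\N A$, and since $c=0$, the program $\LP(b)$ has an integer
optimum for all $b\in\B_q$. Repeating a column gives such an example in every
codimension $k\ge p-1$.
\end{example}

For $c=0$ the theorem characterizes Hilbert bases.

\begin{corollary}\label{cor:hilbert}
The matrix $A$ is a Hilbert basis if and only if $\B_p\subseteq\N A$ for all
primes $p\le k+1$.
\end{corollary}

This has an algebraic reading. Over a perfect field of characteristic $p$, the
algebra of $\N A$ is $F$-pure exactly if $b\in\Z^d$ and $pb\in\N A$ imply
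$b\in\N A$ \cite[Section 5]{yasuda}. So a toric ring of codimension $k$ is
normal as soon as it is $F$-pure in the characteristics $p\le k+1$, and by
Example~\ref{ex:primes} each of them is required. This sharpens the observation
from \cite{blr} quoted in the introduction.

\section{Generic Systems}\label{sec:generic}

Here we show that smoothness is decided by the prime $2$ alone, and then that
it is nevertheless hard to recognize. We start from a well-known observation.

\begin{remark}\label{rem:smooth}
A smooth system is TDI, by Cramer's rule. Conversely, let the system be
non-degenerate, and suppose that $\LP(b)$ has an integer optimum for every
integer $b$ in the interior of $\cone(A)$. Let $\sigma$ be the cell of a
vertex. By Remark~\ref{rem:basic}, all integer points in the interior of
$\cone(A_\sigma)$ belong to $\Z A_\sigma$. These points generate $\Z^d$, so
$\det A_\sigma=\pm1$. In particular, a non-degenerate system is TDI if and only
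if it is smooth.
\end{remark}

\begin{proposition}\label{prop:smooth}
The system $yA\le c$ is smooth if and only if for every $2$-circuit $r$ there
is $z\in\N^n$ with $2Az=Ar$ and $2\,c\cdot z<c\cdot r$.
\end{proposition}

\begin{proof}
If the system is smooth, the columns of each cell are independent over $\F_2$.
So $\supp(r)$ lies in no cell, and $r/2$ is not optimal for $\LP(Ar/2)$. Any
integer optimum $z$ of this program is as required.

Conversely, assume the strict inequalities. Then the support of a $2$-circuit
never lies in a cell. So the columns of each cell are independent over $\F_2$,
hence over $\R$, and the system is non-degenerate. Since (P) holds,
Lemma~\ref{lem:interior} with $F=[n]$ and Remark~\ref{rem:smooth} show that it
is smooth.
\end{proof}

Recall the hypotheses introduced in \cite{ip,ipz}, where $\nu$ is the number of
variables of a formula. The \emph{Exponential Time Hypothesis} (ETH) says that,
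for some $\delta>0$, $3$-SAT cannot be solved in time $O(2^{\delta\nu})$. The
\emph{Strong Exponential Time Hypothesis} (SETH) says that for every
$\delta\in(0,1)$ there is $q$ such that $q$-SAT cannot be solved in time
$O((2-\delta)^\nu)$.

\begin{theorem}\label{thm:hard}
Consider non-degenerate systems $yA\le c$ in which $A$ is a Hilbert basis, $c$
is rational and generic, and $Q_c$ is a non-empty polytope. The problem of
deciding whether such a system is TDI
\begin{enumerate}
\item[(a)] is coNP-complete;
\item[(b)] cannot be solved in time $(2-\varepsilon)^kN^{O(1)}$ for any
$\varepsilon\in(0,1)$, unless SETH fails;
\item[(c)] cannot be solved in time $\varphi(d)N^{o(d)}$ for any function
$\varphi$, unless ETH fails.
\end{enumerate}
\end{theorem}

Unless $\textup{P}=\textup{NP}$, part (a) rules out the polynomial smoothness
test sought in \cite[Problem 3.2]{os}. A triangulation has no refinement other
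than itself, so (a) also rules out a polynomial test for the existence of a
regular unimodular refinement \cite[Problem 3.3]{os}.

Each reduction adds a single inequality to a smooth system. Given a polytope
$R$ and an affine function $f(y)=y\cdot a-\beta$ with $a\in\Z^d$, say that an
edge of $R$ is \emph{cut} if $f$ has opposite signs at its ends. The
\emph{slope} of an edge is $|u\cdot a|$, where $u$ is a primitive integer
vector parallel to it.

\begin{lemma}\label{lem:cut}
Let the polytope $R$ be defined by a smooth system. Suppose that $f$ vanishes
at no vertex of $R$ and is negative at some vertex. Then the system obtained by
adding $f\le0$ is non-degenerate, it defines a non-empty polytope, and its
matrix is a Hilbert basis. It is smooth if and only if every cut edge has
slope~$1$.
\end{lemma}

\begin{proof}
The old system is TDI and $R$ is bounded, so the old columns already generate
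$\Z^d$ as a monoid. The vertices of $R$ with $f<0$ keep their cells. The other
vertices of the new polytope lie in the relative interiors of the cut edges,
one on each. At such a vertex the tight inequalities are $f\le0$ and $d-1$ old
ones. The normals $v_1,\dots,v_{d-1}$ of the latter extend to a basis
$v_1,\dots,v_d$ of $\Z^d$, and the last vector $u$ of the dual basis is a
primitive direction of the edge. Hence
$|\det(v_1,\dots,v_{d-1},a)|=|u\cdot a|$.
\end{proof}

Genericity can be arranged afterwards by the usual lexicographic perturbation.

\begin{lemma}\label{lem:perturb}
Given a non-degenerate system with $c\in\Z^n$, one can find in polynomial time
a generic rational $c'\ge c$ for which $yA\le c'$ has the same cells.
\end{lemma}

\begin{proof}
Let $\Delta\ge1$ be an integer of polynomial encoding length that bounds the
subdeterminants of $A$. Call a non-zero integer vector in the kernel of $A$
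\emph{short} if its entries are at most $n\Delta$ in absolute value. Every
integer kernel vector is a non-negative combination of at most $n$ integer
kernel vectors that conform to it in sign and have entries at most $\Delta$ in
absolute value. Separating the integer and fractional parts of the coefficients
writes it as a sum of short vectors conforming to it.

Put $\theta:=1/(2n\Delta+2)$ and $c':=c+(\theta,\theta^2,\dots,\theta^n)$. For
short $t$ we have $0<|(c'-c)\cdot t|<1$. So $c'\cdot t\ne0$, and $c'\cdot t>0$
whenever $c\cdot t>0$.

Let $x\ne x'$ be feasible for $\IP(b)$ and let $t$ be a short conforming
summand of $x-x'$. Both $x-t$ and $x'+t$ are feasible, so $x$ and $x'$ are not
both optimal for $c'$. Thus $c'$ is generic. Next, a basis $\sigma$ is the cell
of a vertex exactly if, for each $j\notin\sigma$, the primitive kernel vector
$t$ with support in $\sigma\cup\{j\}$ and $t_j>0$ has positive cost. These
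vectors are short, so each vertex cell for $c$ is one for $c'$. The cones of
these cells cover $\cone(A)$, so $c'$ has no other vertex cells.
\end{proof}

The main construction encodes a constraint satisfaction problem. An instance
consists of sets $V_1,\dots,V_m\subseteq[\nu]$ and, for each $j$, a list $L_j$
of at least two distinct assignments $\alpha:V_j\to\{0,1\}$. Members of
different lists are regarded as different. A \emph{solution} is a set
$S\subseteq[\nu]$ whose incidence vector, restricted to $V_j$, belongs to $L_j$
for every $j$.

\begin{lemma}\label{lem:csp}
Given the lists and an integer $w\in[\nu]$, one can construct in polynomial
time a system as in Theorem~\ref{thm:hard}, of codimension $\nu+m+1$, that is
TDI if and only if there is no solution of cardinality $w$.
\end{lemma}

\begin{proof}
For $\alpha\in L_j$ let $|\alpha|$ be its number of ones. Put
$s_{\alpha,i}:=1-2\alpha(i)$ for $i\in V_j$ and $s_{\alpha,i}:=0$ for
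$i\notin V_j$. Then $|\alpha|+\sum_{i\in S}s_{\alpha,i}$ is the number of
elements of $V_j$ on which $\alpha$ disagrees with the incidence vector of $S$.
Let $M:=2m\nu+2$ and define a polytope $R$ by
$$
\lambda_\alpha\ge0\ \ (\textup{all }\alpha),\qquad
\sum_{\alpha\in L_j}\lambda_\alpha=1\ \ (j\in[m]),
$$
$$
0\le y_i\le M-2\sum_\alpha s_{\alpha,i}\lambda_\alpha\ \ (i\in[\nu]).
$$
We use the equations to eliminate one variable $\lambda_\alpha$ from each list.
This leaves $\sum_j|L_j|+2\nu$ inequalities in $d=\sum_j|L_j|-m+\nu$ variables.

The upper bound on $y_i$ is always at least $M-2m>0$. So at any point of $R$ at
most one inequality is tight for each $y_i$, and at most $|L_j|-1$ for each
list. The vertices therefore correspond to the tuples
$(\alpha_1,\dots,\alpha_m;S)$, where $\alpha_j\in L_j$ has
$\lambda_{\alpha_j}=1$ and $S$ is the set of those $i$ for which $y_i$ is at
its upper bound. At each vertex exactly $d$ inequalities are tight, and their
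matrix is block triangular with unimodular diagonal blocks. Thus the system is
smooth. Along an edge, either $S$ changes by one element or a single $\alpha_j$
changes.

Now let
$$
f:=\sum_{i=1}^\nu y_i-2\sum_\alpha|\alpha|\lambda_\alpha-wM+1 .
$$
At the vertex $(\alpha_1,\dots,\alpha_m;S)$ we have
$$
f=(|S|-w)M+1-2D,
$$
where $D\in[0,m\nu]$ is the total number of disagreements between $S$ and the
$\alpha_j$. This value is odd. It is positive if $|S|>w$ and negative if
$|S|<w$, for instance if $S=\emptyset$. If $|S|=w$, it is positive exactly when
$D=0$. So Lemma~\ref{lem:cut} applies, and adding $f\le0$ gives codimension
$\nu+m+1$.

An edge that changes $S$ is parallel to some $y_i$-axis and has slope $1$.
Consider an edge that changes some $\alpha_j$. The difference of its ends is an
integer vector with a $\lambda$-coordinate equal to $\pm1$, so it is primitive.
The slope is then the difference of two odd numbers, and hence is even. The
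ends cannot both have $D=0$, so this edge is cut exactly if $|S|=w$ and $D=0$
at one end. As every list has at least two members, such an edge exists if and
only if there is a solution of cardinality $w$. Lemmas~\ref{lem:cut}
and~\ref{lem:perturb} and Remark~\ref{rem:smooth} complete the proof.
\end{proof}

In parts (b) and (c) we split an instance into a bounded number of groups and
list all choices within each group. This is a standard device; see for example
P\u{a}tra\c{s}cu and Williams \cite{pw}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
(a) A vertex whose cell is not a basis of $\Z^d$ certifies that a system is not
smooth, so the problem is in coNP. For hardness, take a $3$-SAT formula on $w$
variables, with three distinct variables in each clause. For each clause form
the list of its seven satisfying assignments. Give each variable a new partner,
and impose the list $\{01,10\}$ on each such pair. Every solution has
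cardinality $w$, and one exists exactly if the formula is satisfiable. Apply
Lemma~\ref{lem:csp}.

(b) Suppose that such an algorithm exists. Fix $q$ and an integer $g\ge q$, and
consider a $q$-SAT formula on $\nu$ variables. Split the variables into $g$
blocks of size at most $\lceil\nu/g\rceil$, and add one new variable that
occurs in no clause. For each of the $m=\binom gq$ choices of $q$ blocks, let
$V_j$ consist of these blocks and the new variable. Let $L_j$ consist of the
assignments on $V_j$ that satisfy all clauses contained in $V_j$. If some list
is empty, the formula is unsatisfiable. Otherwise every list has at least two
and at most $O(2^{q\nu/g})$ members.

Every clause is contained in some $V_j$. So the formula is satisfiable exactly
if there is a solution of some cardinality $w\in[\nu+1]$. We test each $w$ with
Lemma~\ref{lem:csp} and the supposed algorithm. The codimension is $\nu+O(1)$,
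so the total time is
$$
O\big((2-\varepsilon)^\nu\,2^{\kappa q\nu/g}\,\nu^{\kappa}\big),
$$
where $\kappa$ depends on neither $q$ nor $g$. For $g$ large this is
$O((2-\varepsilon/2)^\nu)$. As $q$ was arbitrary, SETH fails.

(c) The sparsification lemma \cite{ipz} and the textbook reduction from $3$-SAT
to Subset Sum have the following consequence. Under ETH there is $\delta>0$
such that one cannot decide in time $O(2^{\delta\nu})$ whether a given positive
integer $T$ is a subset sum of $\nu$ given positive integers of $O(\nu)$ bits.

Fix $m$ and split the integers into $m$ non-empty groups of size at most
$\lceil\nu/m\rceil$. For the $j$th group let $0=s_1<\dots<s_\rho$ be its
distinct subset sums, multiplied by $4$. Define a polygon $R_j$ by
$$
0\le x_j\le s_\rho,\qquad y_j\le\rho s_\rho,\qquad
y_j\ge\sum_{i=1}^{l}(x_j-s_i)\quad(l=1,\dots,\rho-1).
$$
The $l$th lower bound on $y_j$ is the largest one exactly on $[s_l,s_{l+1}]$,
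and all lower bounds stay below $\rho s_\rho$. So each inequality defines an
edge, and the outer normals in cyclic order are
$$
(-1,0),\ (1,-1),\ (2,-1),\ \dots,\ (\rho-1,-1),\ (1,0),\ (0,1).
$$
Hence the system is smooth. The first coordinates of the vertices are
$s_1,\dots,s_\rho$, and the primitive edge directions have first coordinate $0$
or $\pm1$.

Let $R:=R_1\times\dots\times R_m\times[0,1]$, with last coordinate $\lambda$,
and let $f:=\sum_jx_j+2\lambda-4T-1$. The values of $f$ at the vertices are the
numbers $4(T'-T)\pm1$, where $T'$ ranges over all subset sums. They are
non-zero, and they are negative for $T'=0$. A cut edge parallel to one of the
polygons has slope $1$. The edges parallel to the $\lambda$-axis have slope
$2$, and one of them is cut exactly if $T$ is a subset sum.

Lemmas~\ref{lem:cut} and~\ref{lem:perturb} now give a system as in the theorem,
with $d=2m+1$, that is TDI if and only if $T$ is not a subset sum. Its size and
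the time to construct it are $O(2^{\kappa\nu/m}\nu^\kappa)$, with $\kappa$
independent of $m$. For a large enough fixed $m$, an algorithm with running
time $\varphi(d)N^{o(d)}$ would solve Subset Sum in time $O(2^{\delta\nu})$.
\end{proof}

\section{Computation}\label{sec:computation}

In this section the input is any integer matrix $A$ and rational vector $c$, of
total encoding length $N$. The standing assumptions are dealt with in
polynomial time, using linear programming and the Hermite normal form
\cite{sch}. We first discard the case $Q_c=\emptyset$. A unimodular change of
coordinates reduces to the case where $A$ has full row rank $d$. If
$\Z A\ne\Z^d$, the system is neither TDI nor smooth. If $\Z A=\Z^d$ and $k=0$,
it is both.

\begin{theorem}\label{thm:algorithm}
\begin{enumerate}
\item[(a)] Whether $yA\le c$ is TDI, and whether $A$ is a Hilbert basis, can be
decided in time $\min\{(k+1)^k,\binom n{d+1}\}\,N^{O(1)}$.
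\item[(b)] If $A$ is known to be a Hilbert basis, or if $Q_c$ is bounded, the
TDI property can be decided in time $2^kN^{O(1)}$.
\item[(c)] Whether an arbitrary system is smooth, and hence whether a
non-degenerate system is TDI, can be decided in time $2^kN^{O(1)}$.
\end{enumerate}
\end{theorem}

Condition (ii) of Theorem~\ref{thm:main} seems to call for integer programming.
This can be avoided, because we may stop at any evidence that the system is not
TDI. We use the rounding procedure of Chandrasekaran \cite{chandra} (see also
\cite[Chapter 22]{sch}), with a proof that covers cells whose cones are not
pointed.

\begin{lemma}\label{lem:round}
There is a polynomial algorithm that, given $A$, $c$ and
$b\in\cone(A)\cap\Z^d$, either finds an integer optimal solution of $\LP(b)$ or
correctly reports that $yA\le c$ is not TDI.
\end{lemma}

\begin{proof}
Let $X$ be the set of optimal solutions of $\LP(b)$. Its recession cone is
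$\{v\ge0 : Av=0,\ c\cdot v=0\}$. By linear programming, find an integer vector
$v$ in this cone whose support $U$ is maximal. Then $x_i$ is bounded on $X$ for
every $i\notin U$. For $y\in Q_c$ we have $(c-yA)\cdot v=0$, so $U$ lies in
every cell.

Start with $z=0$. For each $i\notin U$ in turn, set
$$
z_i:=\big\lfloor\max\{x_i : x\in X,\ x\ge z\}\big\rfloor .
$$
These numbers have polynomial size, since $z_i\le\max\{x_i:x\in X\}$. At every
stage some $x\in X$ satisfies $x\ge z$. Consequently the vectors $x-z$ with
$x\in X$ and $x\ge z$ are exactly the optimal solutions of $\LP(b-Az)$. At the
end, all their coordinates outside $U$ are less than $1$.

If the system is TDI, one of these solutions is integer, and so it is supported
in $U$. Use the Hermite normal form to look for $w\in\Z^n$ supported in $U$
with $Aw=b-Az$. If there is none, report that the system is not TDI. Otherwise
choose an integer $\mu\ge0$ with $w+\mu v\ge0$. This vector is supported in a
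cell, so it is optimal for $\LP(b-Az)$. Then $z+w+\mu v$ is an integer point of
$X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
Since $\Z A=\Z^d$, the matrix $A$ has rank $d$ over every $\F_p$. So the
$p$-circuits can be listed by scanning the $p^k$ vectors of its kernel.
Alternatively, we can scan the sets of $d+1$ columns: each such set of rank $d$
over $\F_p$ supports exactly one $p$-circuit, and every $p$-circuit arises in
this way.

(a) Apply Lemma~\ref{lem:round} to all $b\in\B_p$, for all primes $p\le k+1$.
Either some call reports that the system is not TDI, or condition (ii) of
Theorem~\ref{thm:main} has been verified. For Hilbert bases take $c=0$.

(b) Apply Lemma~\ref{lem:round} to $\B_2$ only. If all calls find an integer
optimum, then (P) holds. If $A$ is a Hilbert basis, this gives condition (iv).
If $Q_c$ is bounded, then $\cone(A)=\R^d$ and $[n]$ is the only face, so it
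gives condition (v).

(c) Apply Lemma~\ref{lem:round} to $Ar/2$ for every $2$-circuit $r$. Accept if
each call returns an optimum $z$ with $2\,c\cdot z<c\cdot r$, and reject
otherwise. Smooth systems are TDI, so this is correct by
Proposition~\ref{prop:smooth}.
\end{proof}

For a comparison, take the set packing system studied in
\cite[Section 4]{os}, which has $d=10$ and $n=16$. The test-set construction
there begins with $\binom{16}{10}=8008$ candidate sets of columns. The system
defines a polytope and has $k=6$, so part (b) examines at most $63$ right-hand
sides.

Under SETH, Theorem~\ref{thm:hard} shows that the base $2$ in parts (b) and (c)
is optimal. For part (a) a gap remains between $2^k$ and $(k+1)^k$.
Example~\ref{ex:primes} shows that it cannot be closed by discarding primes,
but there might be a faster way of checking the indices in condition (v).

\begin{problem}
Can the Hilbert basis property be decided in time $2^{O(k)}N^{O(1)}$?
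\end{problem}

By part (b), a positive answer would give the same bound for all TDI systems.

\end{document}
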